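# Clustering with Bregman Divergences: an Asymptotic Analysis for Finite Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Bregman clustering extends $k$-means to a large family of loss functions. Its known asymptotics for a large number $k$ of centers assume an infinite sample. We remove this assumption. For $n$ independent data points with $n/k\to\beta\in(0,\infty]$, we find the exact almost sure limit of the rescaled optimal loss and describe the limiting distribution of the centers. When the infinite-sample coefficient is nonzero, it gives the correct limit if and only if $n/k\to\infty$. In dimension one we determine its relative error up to absolute constants. For uniform data this error has order $\beta^{-2/3}$ for $k$-means and Kullback–Leibler clustering, and $\beta^{-1/2}$ for Itakura–Saito clustering.

## 1 Introduction

Center-based clustering summarizes $n$ data points by a codebook of $k$ centers. In compression and feature learning $k$ is large, and the number $n/k$ of points per center may be moderate. One would like to know how small the optimal loss is in this situation, and where the optimal centers lie.

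Banerjee et al. [2] showed that Lloyd's algorithm works with any Bregman divergence in place of the squared Euclidean distance. Fischer [6] studied the resulting problem for fixed $k$ and $n\to\infty$. Liu and Belkin [13] studied $k\to\infty$, and gave the leading term of the loss and the limit distribution of the centers. Boutoille and Pagès [5] recently gave a complete proof of the formula for the loss. Both [13] and [5] set $n=\infty$ before letting $k$ grow, so neither describes the clustering of a dataset.

In this paper $n$ and $k$ grow together. Theorem 1 gives the limit of the loss for every value of $\beta=\lim n/k$, and the formula of [13, 5] is its endpoint $\beta=\infty$. The limit involves a single function of one variable that depends on neither the divergence nor the distribution. Theorem 2 describes the centers. Theorem 3 shows that the infinite-sample formula is too large for every finite $\beta$, and estimates by how much.

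## 2 Preliminaries and Existing Work

Throughout, $r>0$ and
$$s=\frac{2r}{d},\qquad \gamma=\frac{d}{d+2r}=\frac1{1+s},\qquad \|f\|_\gamma=\Big(\int f^\gamma dx\Big)^{1/\gamma}.$$

### 2.1 $k$-means clustering and its asymptotic analysis

For a finite measure $\mu$ on $\mathbb R^d$ let $V_k(\mu)=\inf_{|\alpha|\le k}\int\min_{a\in\alpha}\|x-a\|^{2r}d\mu$. The case $r=1$ is $k$-means.

**Asymptotic quantization error.** Suppose $\mu$ has compact support and its absolutely continuous part has density $P$. Zador's theorem ([7, Theorem 6.2]; see [5, Theorem 2.1] for all $r>0$) states that
$$\lim_{k\to\infty}k^{s}V_k(\mu)=Q\,\|P\|_\gamma,\tag{1}$$
where $Q=Q_{2r}([0,1]^d)\in(0,\infty)$ depends only on $d$ and $r$.

**Finite samples.** For the Euclidean $k$-median problem with uniform data, Papadimitriou [16] and Zemel [20] showed that the sample and the distribution have the same asymptotic loss when $k=o(n/\log n)$. Bartlett, Linder and Lugosi [3] bounded the excess loss of $k$-means centers learned from a sample. The recent paper [21] determines the minimax rate for distributions on a ball, and shows that $\Theta(k)$ samples are necessary and sufficient for a small fixed accuracy on the scale $k^{-2/d}$. Thus it is already known that $n\asymp k$ is the critical scale for bounded Euclidean data.

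The closest exact results at that scale concern Euclidean distance. Hochbaum and Steele [9] proved that a limit exists for the $k$-median problem with uniform data in a square and $k$ proportional to $n$. McGivney and Yukich [14] allowed nonuniform data, for a capacitated problem with a prescribed number of points per center. In our problem that number is optimized and varies from place to place.

### 2.2 Bregman divergences and Bregman clustering

**Definition 1** (Bregman divergence). *Let $\Omega\subseteq\mathbb R^d$ be open and convex, and let $\phi:\Omega\to\mathbb R$ be convex and differentiable. Then*
$$D_\phi(x,a)=\phi(x)-\phi(a)-\langle x-a,\nabla\phi(a)\rangle .$$

For a finite codebook $\alpha\subset\Omega$ we write $\ell_\alpha(x)=\min_{a\in\alpha}D_\phi^r(x,a)$, and we put $V_{k,r,\phi}(\mu)=\inf_{|\alpha|\le k}\int\ell_\alpha\,d\mu$.

**The infinite-sample formula.** For a distribution $\mathcal P$ with density $P$, the main theorem of [13] is
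$$\lim_{k\to\infty}k^{s}V_{k,r,\phi}(\mathcal P)=\frac1{2^r}\,Q\,\big\|(\det\nabla^2\phi)^{r/d}P\big\|_\gamma .\tag{2}$$
With
$$h=2^{-r}(\det\nabla^2\phi)^{r/d},\qquad Z=\int(hP)^\gamma dx,\qquad \rho=(hP)^\gamma/Z,$$
the limit density of centers found there is $\rho$.

In [5], Eq. (2) is proved for $\phi\in C^2$ with positive definite Hessian, and $\mathcal P$ may have a singular part. Either the support is compact in $\Omega$, or the Hessian is bounded on a convex set carrying $\mathcal P$ and a moment of order greater than $2r$ is finite. Related formulas for the approximation of convex functions appear in [1].

## 3 Asymptotic Analysis of Bregman Quantization of a Sample

Let $\mathcal P$ be a probability measure on $\Omega$, and let $P$ be the density of its absolutely continuous part.

**Definition 2** (Sample quantization error). *Let $X_1,X_2,\dots$ be independent with law $\mathcal P$. Put $\mathcal P_n=\frac1n\sum_{i\le n}\delta_{X_i}$ and $\mathcal P_\infty=\mathcal P$. The $k$-th quantization error of the sample is $V_{k,r,\phi}(\mathcal P_n)$.*

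We fix a deterministic sequence $n=n_k\in\mathbb N\cup\{\infty\}$ with $n/k\to\beta\in(0,\infty]$. We also fix $a_0\in\Omega$, and for $B\subset\Omega$ we let
$$\Delta(B)=\inf_{M\text{ invertible}}\operatorname{diam}(MB)\operatorname{diam}\big(M^{-T}\nabla\phi(B)\big)+\sup_{x\in B}D_\phi(x,a_0).$$
The following assumptions hold for the rest of the paper.

**(A1)** $\nabla\phi$ is differentiable at $\mathcal P$-almost every point. We set $h=0$ at the other points.

**(A2)** There are countably many disjoint Borel sets $B_j$ of total probability one, with $\Delta(B_j)<\infty$ and $\sum_j\big(\mathcal P(B_j)\Delta(B_j)^r\big)^\gamma<\infty$.

**Remark: (a)** (A1) holds if $\phi\in C^2$. It also holds for every $\phi$ when $\mathcal P$ is absolutely continuous, by the Alexandrov–Mignot theorem [17].

**(b)** (A2) holds if $\mathbb E(\|X\|+\|\nabla\phi(X)\|)^{2r+\epsilon}<\infty$ for some $\epsilon>0$. Take $B_j=\{2^j\le1+\|x\|+\|\nabla\phi(x)\|<2^{j+1}\}$, for which $\Delta(B_j)=O(4^j)$. This covers the hypotheses of [5], as well as the Kullback–Leibler divergence with a bounded density on $(0,1]^d$. For the Itakura–Saito divergence with such a density, take the boxes $\prod_i(2^{-j_i-1},2^{-j_i}]$ and $M=\operatorname{diag}(2^{j_i})$, which give $\Delta=O(1+\sum_ij_i)$.

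**(c)** The hypotheses stated in [13], a moment of order $2r+\epsilon$ and a uniformly continuous Hessian, need an added growth condition, as noted in [5]. For $d=r=1$, $\phi(x)=x^3$ on $(0,\infty)$ and $P\propto\sum_{j\ge1}8^{-j}1_{[2^j,2^j+1]}$, they hold and the right side of (2) is finite, but the loss is infinite.

### 3.1 Asymptotic Bregman quantization error

**Intuition.** Informally, near a point $x$ the divergence is a Mahalanobis distance and the sample resembles a Poisson process. If the centers had density $\rho$, each would serve about $\beta P(x)/\rho(x)$ points. Where this number is small, the centers can exploit the gaps in the sample. The benefit varies with $x$, so the centers are reallocated.

**The penalized loss.** To handle the allocation we charge one unit per center:
$$\Phi_\phi(\mu)=\inf_{\alpha\subset\Omega\text{ finite}}\Big\{|\alpha|+\int\ell_\alpha\,d\mu\Big\},\qquad\Phi_\phi(0)=0 .$$
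For $r=1$ this is the objective of [11]. Lagrangian forms of Zador's theorem appear in [8]. For a positive definite matrix $G$, let $\Phi_G$ be the functional of the divergence $q_G(x-a)=\frac12(x-a)^TG(x-a)$ on all of $\mathbb R^d$. We write $\Phi_{Eu}=\Phi_{2I}$.

For $m\in(0,\infty)$ let $\mu_m$ give mass $1/m$ to each point of a Poisson process of intensity $m$ in $\mathbb R^d$. Let $\mu_\infty$ be Lebesgue measure. Define
$$\Psi(m,y)=\lim_{L\to\infty}\frac{\mathbb E\,\Phi_{Eu}(y\mu_m|_{[0,L]^d})}{L^d},\qquad g(m)=\Psi(m,1),\qquad\kappa=\min_{\theta>0}(\theta+Q\theta^{-s}).\tag{3}$$
These depend only on $d$ and $r$. We set $\Psi(\cdot,0)=0$. All proofs are in the Appendix.

**Lemma 1.** *The limit in (3) exists and equals the infimum over $L>0$. It is concave and nondecreasing in $y$, and $\Psi(m,y)=y^\gamma g(m/y^\gamma)$. Moreover $g(\infty)=\kappa$, $g(m)\le\min(m,\kappa)$, and $g(m)/m\to1$ as $m\to0$. On $(0,\infty)$ the function $g$ is continuous and has one-sided derivatives $g'_\pm$, which agree outside a countable set.*

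The next lemma controls the tails and the sets on which $\phi$ is irregular.

**Lemma 2.** *There is $C=C(d,r)$ such that every finite measure $\mu$ carried by $\bigcup_jB_j$ satisfies*
$$\Phi_\phi(\mu)\le1+C\,S(\mu),\qquad S(\mu)=\sum_j\big(\mu(B_j)\Delta(B_j)^r\big)^\gamma .$$
*For each Borel set $A$, $S(\mathcal P_n|_A)\to S(\mathcal P|_A)$ almost surely.*

**Coefficient of the quantization error.** For $\tau>0$ write $t=\tau k^{1+s}$. We treat a constant Hessian first and then a general one.

**Lemma 3.** *Let $K$ be a bounded Borel set, let $G$ be positive definite, and put $h_G=2^{-r}(\det G)^{r/d}$. Almost surely,*
$$k^{-1}\Phi_G(t\mathcal P_n|_K)\to\int_K\Psi(\beta P,\tau h_GP)\,dx .$$

**Lemma 4.** *Put $e(x,\tau)=\Psi(\beta P(x),\tau h(x)P(x))$ and $F_A(\tau)=\int_Ae(x,\tau)dx$. Let $A\subset U\subset\Omega$ with $A$ Borel and $U$ open. Almost surely,*
$$\limsup_k\frac1k\Phi_\phi(t\mathcal P_n|_A)\le F_A(\tau)\le\liminf_k\frac1k\inf_\alpha\Big\{|\alpha\cap U|+t\int_A\ell_\alpha\,d\mathcal P_n\Big\}.\tag{4}$$

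It remains to return from the penalty to the constraint $|\alpha|\le k$. The loss need not be convex in $k$, so we use slightly different values of $\tau$ on the two sides of a hyperplane. This gives the main result.

**Theorem 1.** *Under (A1) and (A2), $Z<\infty$. If $n/k\to\beta\in(0,\infty]$, then almost surely*
$$\lim_{k\to\infty}k^{2r/d}\,V_{k,r,\phi}(\mathcal P_n)=\frac1{2^r}\,\Theta_\beta\,\big\|(\det\nabla^2\phi)^{r/d}P\big\|_{d/(d+2r)}=:Q^\beta_{r,\phi}(P),\tag{5}$$
*where*
$$\Theta_\beta=\sup_{z>0}\ \frac1{z^{1+s}}\left(z\int_{\{\rho>0\}}\rho\;g\Big(\frac{\beta P}{z\rho}\Big)dx-1\right).\tag{6}$$
*If $Z=0$, the limit is $0$. If $Z>0$, then $\Theta_\infty=Q_{2r}([0,1]^d)$, and $\Theta_\beta>0$ exactly when $\beta\int_{\{h>0\}}P\,dx>1$.*

**Remark:** Taking $n=\infty$ recovers (2). The same formula holds for the sample whenever $n/k\to\infty$, however slowly. For finite $\beta$, Zador's constant is replaced by $\Theta_\beta$, which depends on $\phi$ and $\mathcal P$ only through the law of $P/\rho$ under $\rho$.

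### 3.2 The Limit Distribution of Centroids

Call codebooks $\alpha_k$ *asymptotically optimal for the sample* if $|\alpha_k|\le k$ and $k^s\int\ell_{\alpha_k}d\mathcal P_n\to Q^\beta_{r,\phi}(P)$. Put
$$\theta_\pm(m)=(1-\gamma)g(m)+\gamma\,m\,g'_\pm(m).$$

**Theorem 2.** *Suppose $Q^\beta_{r,\phi}(P)>0$. Then the supremum in (6) is attained at some $z$, and the following holds almost surely. For every sequence $\alpha_k$ that is asymptotically optimal for the sample, the measures $\frac1k\sum_{a\in\alpha_k}\delta_a$ are weakly relatively compact. Each limit point is a probability measure with a density $\nu$.*

*(a) If $\beta=\infty$, then $\nu=\rho$, so the whole sequence converges.*

*(b) If $\beta<\infty$, then almost everywhere $\nu\le\beta P$, $\nu=0$ on $\{\rho=0\}$, and on $\{\rho>0\}$ the value of $\nu$ lies between the two numbers*
$$z\rho\;\theta_\pm\Big(\frac{\beta P}{z\rho}\Big).\tag{7}$$
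*If all level sets of $P/\rho$ in $\{\rho>0\}$ are Lebesgue null, these numbers agree almost everywhere and the whole sequence converges.*

**Remark:** We do not prove that $g$ is differentiable everywhere. When $\beta<\infty$ and $P/\rho$ is constant on a set of positive measure, we therefore claim only the bounds in (b).

### 3.3 The Size of the Finite-Sample Correction

We have no closed form for $g$, but we can estimate its distance from $\kappa$. In this subsection $c$ and $C$ are positive constants depending only on $d$ and $r$.

**Lemma 5.** *Let $0<m<\infty$.*

*(a) $\kappa-g(m)\ge ce^{-Cm}$. If $r=1$, then $\kappa-g(m)\ge c\min(1,m^{-1})$.*

*(b) $\kappa-g(m)\le C\min(1,m^{-1/2})$.*

*(c) If $d=r=1$, then $c\min(1,m^{-2/3})\le\kappa-g(m)\le C\min(1,m^{-2/3})$.*

When $Z>0$, define the relative error of the infinite-sample formula, and a family of explicit integrals, by
$$\operatorname{gap}(\beta)=1-\frac{Q^\beta_{r,\phi}(P)}{Q^\infty_{r,\phi}(P)},\qquad I_b(\beta)=\int_{\{\rho>0\}}\rho\,\min\Big\{1,\Big(\frac{\rho}{\beta P}\Big)^b\Big\}dx .$$

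**Theorem 3.** *Suppose $Z>0$ and $0<\beta<\infty$.*

*(a) $0<\operatorname{gap}(\beta)\le C\,I_{1/2}(\beta)$. Hence, for any sequence $n_k\ge k$, formula (2) holds almost surely for the sample if and only if $n_k/k\to\infty$.*

*(b) If $r=1$, then $\operatorname{gap}(\beta)\ge c\,I_1(\beta)$.*

*(c) If $d=r=1$, then $c\,I_{2/3}(\beta)\le\operatorname{gap}(\beta)\le C\,I_{2/3}(\beta)$.*

**Remark:** Moving each center to the sample mean of its cell gains a fraction of order $1/\beta$, as in [12]. Part (c) shows that the true gain on the line is larger. It comes from shifting blocks of about $\beta^{1/3}$ centers together. The balance between deformation cost and random gain is of the kind familiar from Imry and Ma [10].

**Example 1: Data proportional to $\sqrt{\det\nabla^2\phi}$.** Suppose $\mathcal P$ has a density of this form on some set, as for $k$-means with uniform data. Then $\rho=P$, and $\Theta_\beta=\sup_z z^{-1-s}\big(zg(\beta/z)-1\big)$ is the same for all divergences.

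**Example 2: $k$-means with Gaussian data on the line.** Here $\rho\propto e^{-x^2/6}$ and $\rho/P\propto e^{x^2/3}$. Splitting $I_{2/3}$ at $x^2=3\ln\beta$ gives $\operatorname{gap}(\beta)\asymp(\beta\ln\beta)^{-1/2}$ as $\beta\to\infty$.

## 4 Test Cases

Liu and Belkin [13] tested their predictions on finite uniform samples with $r=1$. We evaluate our theorems in those settings, adding the Itakura–Saito divergence. No simulation is involved.

**Case 1 (1-dimensional):** For uniform data on $(0,1]$, Theorem 3(c) gives the following orders as $\beta\to\infty$.

| Divergence | $\phi(x)$ | $\rho(x)$ | order of $\operatorname{gap}(\beta)$ |
|---|---|---|---|
| Squared Euclidean | $x^2$ | $1$ | $\beta^{-2/3}$ |
| Kullback–Leibler | $x\ln x-x$ | $\frac23x^{-1/3}$ | $\beta^{-2/3}$ |
| Norm-like | $x^3$ | $\frac43x^{1/3}$ | $\beta^{-2/3}$ |
| Itakura–Saito | $-\ln x$ | $\frac13x^{-2/3}$ | $\beta^{-1/2}$ |

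In the first three rows $\int\rho^{5/3}<\infty$. In the last row we split $I_{2/3}$ at $x=\beta^{-3/2}$.

**Case 2 (2-dimensional):** For uniform data on $(0,1]^2$, the first three divergences have $\rho$ proportional to $1$, $(x_1x_2)^{-1/4}$ and $(x_1x_2)^{1/4}$. In each case $c\beta^{-1}\le\operatorname{gap}(\beta)\le C\beta^{-1/2}$ for $\beta\ge1$.

In both cases, Theorem 2 shows that the centers of the non-Euclidean divergences have a limit density for every $\beta>1$. This density is at most $\beta$. For finite $\beta$ it therefore differs from the unbounded Kullback–Leibler and Itakura–Saito densities $\rho$.

## 5 Conclusion

We extended the asymptotic formula for Bregman quantization from distributions to samples, with any positive limiting number of points per center. We also described the centers and showed that $n/k\to\infty$ is exactly the range in which the earlier formula applies. Two questions are left open: whether $g$ is differentiable everywhere, and the exact order of $\kappa-g(m)$ when $d\ge2$.

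# Appendix

We call $|\alpha|+\int\ell_\alpha d\mu$ the *objective* of $\alpha$. The following facts hold for each of our functionals $\Phi$.

**(F1)** $\Phi$ is monotone and subadditive in $\mu$. The map $y\mapsto\Phi(y\mu)$ is concave, and $\min(1,y)\Phi(\mu)\le\Phi(y\mu)\le\max(1,y)\Phi(\mu)$. Subadditivity comes from taking unions of codebooks, and the rest is immediate from the definition.

**(F2)** $0\le\Phi(\mu+y\delta_x)-\Phi(\mu)\le1$, because a center can be added at $x$.

**(F3)** $\mathbb E\Phi(\mu)\le\Phi(\mathbb E\mu)$ for a random measure $\mu$, because a fixed codebook can be used.

Since $\Phi_{Eu}(y\mu)=\inf_j\{j+yV_j(\mu)\}$, Eq. (1) also gives, for $\mu$ and $P$ as in (1),
$$\lim_{y\to\infty}y^{-\gamma}\Phi_{Eu}(y\mu)=\inf_{\theta>0}\big(\theta+Q\|P\|_\gamma\theta^{-s}\big)=\kappa\int P^\gamma dx.\tag{8}$$

For a Euclidean problem on a cube we may keep the centers in the cube, by projection. Auxiliary parameters tend to their limits along sequences, so only countably many null events are discarded. Lemma 1 and the case $\beta<\infty$ of Lemma 3 follow the subadditive method of [4, 19]. Separating regions by a fixed finite set of extra centers is a device from [7].

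**Proof of Lemma 1:**

Let $E_L$ be the expectation in (3). By (F1) and translation invariance, $E_L\le\lceil L/L_0\rceil^dE_{L_0}$ for all $L,L_0>0$. Hence $E_L/L^d$ converges to its infimum. Concavity and monotonicity in $y$ pass to the limit.

Dilating space by $y^{\gamma/d}$ multiplies volumes by $y^\gamma$ and costs by $y^{\gamma s}$. Since $1-\gamma s=\gamma$, it turns the problem for $y\mu_m$ into the problem for $\mu_{m/y^\gamma}$. This proves the scaling identity. In particular $g(m)=m\Psi(1,m^{-1-s})$, so the stated regularity of $g$ follows from concavity.

Eq. (8) and scaling give $g(\infty)=\kappa$. Then (F3) gives $g\le\kappa$, and (F2) gives $g(m)\le m$.

Finally let $\epsilon=m^{1/(2r)}$, and consider the Poisson points with no other Poisson point within $2\epsilon$. Their open $\epsilon$-balls are disjoint. For each of them, either the ball contains a center or the point costs at least $\epsilon^{2r}/m=1$. Thus $g(m)\ge m\exp(-Cm\epsilon^d)$, and $g(m)/m\to1$ as $m\to0$. $\square$

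**Proof of Lemma 2:**

Let $B=B_j$, $\Delta=\Delta(B)$ and $w=\mu(B)\Delta^r$. If $w<1$, serve $B$ by the common center $a_0$, at cost at most $w\le w^\gamma$.

If $w\ge1$, choose $M$ so that the product of the two diameters in the definition of $\Delta$ is at most $2\Delta$. Multiply $M$ by a scalar so that each diameter is at most $\sqrt{2\Delta}$. Following Minty [15], put $W(x)=Mx+M^{-T}\nabla\phi(x)$. Then
$$D_\phi(x,a)\le D_\phi(x,a)+D_\phi(a,x)=\big\langle M(x-a),M^{-T}(\nabla\phi(x)-\nabla\phi(a))\big\rangle\le\tfrac14\|W(x)-W(a)\|^2 .$$
The set $W(B)$ lies in a cube of side $2\sqrt{2\Delta}$. Divide that cube into $N^d$ equal cubes, and choose one preimage in $B$ for each cube that meets $W(B)$. Every point of $B$ then has divergence at most $2d\Delta/N^2$ from a chosen point. With $N=\lceil w^{\gamma/d}\rceil$, the objective on $B$ is at most $N^d+(2d)^rwN^{-2r}\le Cw^\gamma$.

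If $S(\mu)<\infty$, only finitely many $j$ have $w\ge1$. Summing over $j$ proves the first claim.

For the second claim, each term converges by the strong law of large numbers. The maximal inequality for averages, $\Pr(\sup_n\mathcal P_n(B)>y)\le\mathcal P(B)/y$, gives
$$\mathbb E\sup_n\mathcal P_n(B)^\gamma\le\frac{\mathcal P(B)^\gamma}{1-\gamma}.$$
By (A2), $\sum_j\sup_n(\mathcal P_n(B_j)\Delta(B_j)^r)^\gamma$ is almost surely finite, so dominated convergence applies. $\square$

**Proof of Lemma 3:**

The substitution $x\mapsto(G/2)^{1/2}x$ has Jacobian $J$ with $J^s=h_G$. By Lemma 1, $J\,\Psi(\beta P/J,\tau P/J)=\Psi(\beta P,\tau h_GP)$. We may therefore assume $G=2I$, and we write $\Phi=\Phi_{Eu}$.

*Case $\beta=\infty$.* Since $t^\gamma=\tau^\gamma k$, Eq. (8) is the claim with $\mathcal P$ in place of $\mathcal P_n$. We compare the two measures.

Let $\Lambda$ be a cube containing $K$. For $M>0$, let $\Phi^M$ be the functional with $\ell_\alpha$ replaced by $\min(\ell_\alpha,Mk^{-s})$. Adding a grid of mesh proportional to $M^{1/(2r)}k^{-1/d}$ makes the truncation inactive. So for all measures on $\Lambda$,
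$$\Phi^M\le\Phi\le\Phi^M+C_\Lambda(1+kM^{-1/s}).\tag{9}$$

Put $f_\alpha=\min(k^s\ell_\alpha,M)1_K$ and fix $\epsilon>0$. There is $\delta>0$, independent of $k$, such that rounding all centers to a grid of mesh $\delta k^{-1/d}$ changes $f_\alpha$ by at most $\epsilon$. There are at most $2^{C'k}$ rounded codebooks, with $C'$ independent of $k$. Hoeffding's inequality gives
$$\Pr\Big(\sup_\alpha\Big|\int f_\alpha\,d(\mathcal P_n-\mathcal P)\Big|>3\epsilon\Big)\le2^{C'k+1}e^{-2n\epsilon^2/M^2}.$$
This is summable in $k$ because $n/k\to\infty$. Hence $\Phi^M(t\mathcal P_n|_K)-\Phi^M(t\mathcal P|_K)=o(k)$ almost surely. Now let $M\to\infty$ in (9).

*Case $\beta<\infty$.* By (F2), changing one sample point changes $\Phi(t\mathcal P_n|_K)$ by at most $1$. McDiarmid's inequality bounds the probability of a deviation $\epsilon k$ from the mean by $2e^{-2\epsilon^2k^2/n}$, which is summable. It suffices to find the limit of the mean.

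Let $K_0\subset K$ be a Lebesgue null set carrying the singular part of $\mathcal P|_K$. By (F3) and (8), $\mathbb E\Phi(t\mathcal P_n|_{K_0})=o(k)$, so by (F1) we may delete the points in $K_0$. By (F2), replacing the $n$ sample points by a Poisson number of them, with mean $n$, changes the expectation by at most $\sqrt n=o(k)$.

For integrable $p\ge0$, let $A_k(p)$ be $k^{-1}\mathbb E\Phi$ of a Poisson process with intensity function $np$ and mass $t/n$ per point. Let $A(p)=\int\Psi(\beta p,\tau p)dx$. We show that $A_k(p)\to A(p)$; the lemma is the case $p=P1_K$.

Coupling two such processes and using (F2) gives
$$|A_k(p)-A_k(p')|\le\frac nk\|p-p'\|_1 .$$
The functional $A$ is also continuous on $L^1$, since its integrand is a continuous function of $p$ bounded by $\beta p$. So we may assume $p=\sum_ip_i1_{\Lambda_i}$, with finitely many disjoint closed cubes $\Lambda_i$ and constants $p_i>0$.

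Consider one cube and dilate it by $(n/\beta)^{1/d}$. Its volume becomes $(1+o(1))k|\Lambda_i|$, the intensity becomes $\beta p_i$, and the mass per point becomes $(t/n)(n/\beta)^{-s}=(1+o(1))\tau/\beta$. By (F1) and (3), $A_k(p_i1_{\Lambda_i})\to|\Lambda_i|\Psi(\beta p_i,\tau p_i)$.

For several cubes, let $\delta$ be less than half the smallest distance between them. Let $\alpha_0$ be a finite set that has a point within $\delta$ of every point of the cubes. After $\alpha_0$ is added to a codebook, different cubes are served by different centers. Thus, for every $\mu$ on their union,
$$\Phi(\mu)\le\sum_i\Phi(\mu|_{\Lambda_i})\le\Phi(\mu)+|\alpha_0|,$$
and the limits add. $\square$

**Proof of Lemma 4:**

We use two properties of the divergence. First,
$$D_\phi(x,a)=\int_0^1\big\langle\nabla\phi(a)-\nabla\phi(x+u(a-x)),\,a-x\big\rangle\,du .$$
So wherever $H(x)=\nabla^2\phi(x)$ exists,
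$$D_\phi(x,a)=q_{H(x)}(x-a)+o(\|x-a\|^2)\quad\text{as }a\to x.\tag{10}$$
Second, $D_\phi(x,\cdot)$ is nondecreasing along rays from $x$. Indeed, let $f(u)=\phi(x+uv)$ and $0\le u_1<u_2$. Then $D_\phi(x,x+uv)=f(0)-f(u)+uf'(u)$, and by convexity its increment from $u_1$ to $u_2$ is at least $u_1(f'(u_2)-f'(u_1))\ge0$.

Fix $\epsilon>0$. By (A1) and the theorems of Lusin and Egorov, there is a compact $K\subset A$ with $\mathcal P(A\setminus K)\le\epsilon$, on which $H$ is continuous and (10) is uniform.

Given $\eta>0$, split $K$ into finitely many Borel sets $K_i$, with points $z_i\in K_i$, such that $\|H-H(z_i)\|\le\eta$ on $K_i$. Put $G_i^\pm=H(z_i)\pm2\eta I$. For small $\delta>0$, the closed $\delta$-neighborhood of $K$ lies in $U$, and
$$q_{G_i^-}(x-a)\le D_\phi(x,a)\le q_{G_i^+}(x-a)\qquad(x\in K_i,\ \|x-a\|\le\delta).\tag{11}$$
Also $H-3\eta I\preceq G_i^-\preceq G_i^+\preceq H+3\eta I$ on $K_i$.

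*Upper bound.* To any codebook in $\mathbb R^d$, add a fixed finite set so fine that the $q_{G_i^+}$-nearest center of each $x\in K_i$ is within $\delta$ of $x$. Then discard the centers outside $\Omega$. By (11), $\Phi_\phi(\mu)\le\Phi_{G_i^+}(\mu)+O(1)$ uniformly over measures $\mu$ on $K_i$. Subadditivity and Lemmas 2 and 3 give
$$\limsup_k\frac{\Phi_\phi(t\mathcal P_n|_A)}k\le\int_K\Psi(\beta P,\tau h_{H+3\eta I}P)\,dx+C\tau^\gamma S(\mathcal P|_{A\setminus K}).$$
As $\eta\to0$ the integral tends to $F_K(\tau)\le F_A(\tau)$, since the integrand is dominated by a multiple of $P^\gamma1_K$. As $\epsilon\to0$ the last term tends to zero, by (A2) and dominated convergence.

*Lower bound.* Carry out the splitting with the compact set $K^\epsilon=K\cap\{H\succeq\epsilon I\}$ in place of $K$, and with $\eta<\epsilon/3$. Choose compact sets $K_i'\subset K_i$, and decrease $\delta$ so that their $\delta$-neighborhoods are disjoint.

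By (11) and monotonicity along rays, $D_\phi(x,a)\ge\epsilon\delta^2/6$ whenever $x\in K_i'$, $a\in\Omega$ and $\|a-x\|\ge\delta$. By compactness there is a finite set $\alpha_0\subset\Omega$ with $\min_{a\in\alpha_0}D_\phi(x,a)<\epsilon\delta^2/6$ on $\bigcup_iK_i'$.

For any $\alpha$, the best center in $\alpha\cup\alpha_0$ for a point $x\in K_i'$ is therefore within $\delta$ of $x$. These centers lie in $U$, are distinct for distinct $i$, and satisfy (11). Hence
$$|\alpha\cap U|+|\alpha_0|+t\int_A\ell_\alpha\,d\mathcal P_n\ge\sum_i\Phi_{G_i^-}(t\mathcal P_n|_{K_i'}).$$
Apply Lemma 3, let each $K_i'$ exhaust $K_i$ in Lebesgue measure, and let $\eta\to0$. The right side of (4) is then at least $F_{K^\epsilon}(\tau)$.

Finally take $\epsilon=2^{-j}$. By Borel–Cantelli, almost every $x\in A$ with $h(x)P(x)>0$ lies in $K^\epsilon$ for all large $j$. Fatou's lemma completes the proof. $\square$

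**Proof of Theorem 1:**

Apply the lower bound in (4) with $n=\infty$, $A=U=\Omega$ and $\tau=1$. With Lemma 2, it gives $\kappa Z\le CS(\mathcal P)<\infty$.

Return to the given sequence $n_k$ and write $F=F_\Omega$. Each $F_A$ is concave and nondecreasing, and $0\le F_A(\tau)\le\kappa Z\tau^\gamma$. By Lemma 4 with $U=\Omega$, almost surely
$$k^{-1}\Phi_\phi(\tau k^{1+s}\mathcal P_n|_A)\to F_A(\tau).\tag{12}$$
Let $v_k=k^sV_{k,r,\phi}(\mathcal P_n)$ and
$$v^*=\sup_{\tau>0}\frac{F(\tau)-1}{\tau}.\tag{13}$$
Letting $\tau\to\infty$ shows $v^*\ge0$. We prove that $v_k\to v^*$.

*Step 1: lower bound.* We have $k^{-1}\Phi_\phi(t\mathcal P_n)\le1+\tau v_k$. Applying (12) for rational $\tau$ gives $\liminf v_k\ge v^*$.

*Step 2: the number of centers chosen by the penalty.* Call $\tau$ *regular* if $F$ is differentiable at $\tau$. All but countably many $\tau$ are regular. At a regular $\tau$ every $F_A$ is differentiable, because $F_A$ and $F_{\Omega\setminus A}$ are concave with sum $F$. Put
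$$N_A(\tau)=F_A(\tau)-\tau F_A'(\tau)\in[0,F_A(\tau)],\qquad N=N_\Omega .$$

Let $\alpha_k$ attain $\Phi_\phi(t\mathcal P_n|_A)$ to within $1$. The pairs $\big(|\alpha_k|/k,\ k^s\int_A\ell_{\alpha_k}d\mathcal P_n\big)$ are almost surely bounded. By (12), each limit point $(a,l)$ satisfies $a+\tau l=F_A(\tau)$, and $a+\tau'l\ge F_A(\tau')$ for all rational $\tau'>0$. Differentiability forces $l=F_A'(\tau)$. Hence
$$|\alpha_k|/k\to N_A(\tau),\qquad k^s\int_A\ell_{\alpha_k}d\mathcal P_n\to F_A'(\tau).\tag{14}$$

*Step 3: upper bound.* Suppose first that $N(\tau)<1$ for all regular $\tau$. Then (14) gives $\limsup v_k\le F'(\tau)\le F(\tau)/\tau$. Letting $\tau\to\infty$ gives $\limsup v_k\le0\le v^*$.

Otherwise, let $\sigma$ be the infimum of the regular $\tau$ with $N(\tau)\ge1$. It is positive because $N(\tau)\le\kappa Z\tau^\gamma$. Choose regular $\tau_-<\sigma\le\tau_+$, arbitrarily close to $\sigma$, with $N(\tau_-)<1\le N(\tau_+)$.

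Let $A=\{x\in\Omega:x_1<b\}$ and $A'=\Omega\setminus A$. Since $N_A$ is additive in $A$ and lies between $0$ and $F_A$, the sum $N_A(\tau_+)+N_{A'}(\tau_-)$ is continuous in $b$. Its limits as $b\to-\infty$ and $b\to+\infty$ are $N(\tau_-)$ and $N(\tau_+)$. For small $\epsilon>0$, choose $b$ so that the sum equals $1-\epsilon$.

Take the union of the codebooks of Step 2 for $(A,\tau_+)$ and $(A',\tau_-)$. It has at most $k$ points for large $k$, so $\limsup v_k\le l:=F_A'(\tau_+)+F_{A'}'(\tau_-)$. Moreover,
$$1-\epsilon+\tau_-l\le F_A(\tau_+)+F_{A'}(\tau_-)\le F(\tau_+)\le1+\tau_+v^*.$$
Let $\epsilon\to0$ and then $\tau_\pm\to\sigma$. This gives $\limsup v_k\le v^*$.

*Step 4: the formula.* If $Z=0$, then $F=0$ and $v^*=0$. Otherwise substitute $z=Z\tau^\gamma$. Then $(\tau hP)^\gamma=z\rho$ and $1/\tau=\|hP\|_\gamma z^{-1-s}$, so (13) becomes (5) and (6).

For $\beta=\infty$, note that
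$$\kappa z=\min_{\theta>0}\big(\theta+z^{1+s}Q\theta^{-s}\big)\le1+z^{1+s}Q,$$
with equality at $z_0=(sQ)^{-\gamma}$. Hence $\Theta_\infty=Q$.

Finally, $v^*>0$ exactly when $\sup F>1$. Lemma 1 gives $\Psi(m,y)\uparrow m$ as $y\to\infty$, so $\sup F=\beta\int_{\{h>0\}}P\,dx$. $\square$

**Proof of Theorem 2:**

The function in (13) is continuous, tends to $-\infty$ at $0$, and tends to $0$ at $\infty$. Since $v^*>0$, it has a maximizer $\tau_*$. Put $z=Z\tau_*^\gamma$.

We work on the event that (4) holds for all rational $\tau$ and all sets $A=U$ that are finite unions of open rational boxes with closure in $\Omega$. This event has probability one.

Let $\nu_k=\frac1k\sum_{a\in\alpha_k}\delta_a$ and $\xi_k=k^s\ell_{\alpha_k}\mathcal P_n$. Every subsequence has a further subsequence along which these measures converge vaguely on $\Omega$. The limits $\nu$ and $\xi$ satisfy $\nu(\Omega)\le1$ and $\xi(\Omega)\le v^*$.

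For a compact $K\subset U$, with $U$ and $\tau$ as above, (4) gives
$$(\nu+\tau\xi)(\overline U)\ge\limsup_k(\nu_k+\tau\xi_k)(\overline U)\ge F_K(\tau).$$
Shrink $U$ to $K$, and use inner regularity and continuity in $\tau$. We obtain the inequality of measures
$$\nu+\tau\xi\ge e(x,\tau)\,dx\qquad\text{for all }\tau>0.\tag{15}$$

At $\tau=\tau_*$, the left side has mass at most $1+\tau_*v^*=F(\tau_*)$, which is the mass of the right side. So (15) is an equality at $\tau_*$, and $\nu(\Omega)=1$. Thus the subsequence of $\nu_k$ converges weakly, and $\nu$ and $\xi$ have densities.

For almost every $x$, the line $\tau\mapsto\nu(x)+\tau\xi(x)$ lies above the concave function $e(x,\cdot)$ and touches it at $\tau_*$. Hence $\xi(x)$ lies between the one-sided derivatives of $e(x,\cdot)$ at $\tau_*$, and $\nu(x)=e(x,\tau_*)-\tau_*\xi(x)$.

If $\beta=\infty$, then $e=\kappa(\tau hP)^\gamma$. So $\nu=(1-\gamma)e(\cdot,\tau_*)$ is a multiple of $\rho$, and it equals $\rho$ because both have mass one.

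If $\beta<\infty$, then $\nu\le e\le\beta P$, and $e=0$ where $\rho=0$. Elsewhere $e=w\,g(\beta P/w)$ with $w=(\tau hP)^\gamma$. One-sided differentiation shows that the two values of $e-\tau\partial_\tau e$ are $w\,\theta_\pm(\beta P/w)$. At $\tau_*$ we have $w=z\rho$, which gives (7). The last claim follows because $\theta_+=\theta_-$ outside a countable set. $\square$

**Proof of Lemma 5:**

We use the following standard bound [18, Theorem 2.14.1]. Let $v\ge1$, and let $\mathcal F$ be a class of functions on a bounded set $\Lambda$, each bounded by $1$. Suppose its sup-norm covering numbers satisfy $\ln N(\delta)\le v\ln(2/\delta)$ for $\delta\le1$, or that it consists of indicators of a family of VC dimension at most $v$. Then for i.i.d. points $Y_i$,
$$\mathbb E\sup_{f\in\mathcal F}\Big|\sum_{i\le N}\big(f(Y_i)-\mathbb Ef(Y_i)\big)\Big|^2\le CvN .$$
Conditioning on the number of Poisson points in $\Lambda$, whose mean and variance are $m|\Lambda|$, gives
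$$\mathbb E\sup_{f\in\mathcal F}\Big|\int_\Lambda f\,d(\mu_m-\mu_\infty)\Big|^2\le\frac{Cv|\Lambda|}m.\tag{16}$$

Below, $\ell_\alpha$ is the Euclidean loss and $\Lambda=[0,L]^d$, with $L$ a large integer.

*(a)* Choose $\alpha$ attaining $\Phi_{Eu}(\mu_\infty|_\Lambda)$ to within $1$. Let $v_j$ be the volumes of its Voronoi cells in $\Lambda$. By comparison with a ball, a set of volume $v$ costs at least $cv^{1+s}$ from any center. Thus $\sum v_j=L^d$, $\sum v_j^{1+s}\le CL^d$, and there are at most $CL^d$ cells.

For suitable constants $c_1,c_2>0$, the cells with $v_j<c_1$ have total volume at most $L^d/3$, and so do the cells with $v_j>c_2$. Hence at least $L^d/(3c_2)$ cells have $c_1\le v_j\le c_2$.

Use the same partition for $\mu_m$, and delete the centers of empty cells. In expectation this saves $e^{-mv_j}$ in cell $j$, which proves the first bound.

If $r=1$, also move each remaining center to the mean of the points in its cell, as in [12]. Let $\sigma_j^2\ge cv_j^{2/d}$ be the total variance of the uniform law on cell $j$, and let $N_j$ be the number of points in it. The expected loss in the cell becomes
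$$\frac{\sigma_j^2}m\,\mathbb E(N_j-1)_+=\sigma_j^2v_j-\frac{\sigma_j^2}m(1-e^{-mv_j}),$$
and $\sigma_j^2v_j$ is at most its previous expected loss. The total saving in the cell is at least
$$e^{-mv_j}+(1-e^{-mv_j})\sigma_j^2/m\ge\min(1,\sigma_j^2/m).$$
This proves the second bound.

*(b)* We may assume $m\ge1$. Fix $R>\sqrt d$ with $(R-\sqrt d)^{2r}\ge d^r+2$. Call $\alpha\subset\Lambda$ *dense* if every point of $\Lambda$ is within $R$ of $\alpha$.

Divide $\Lambda$ into unit cubes. If a unit cube $B$ contains a point farther than $R$ from $\alpha$, add a center in $B$. The objective increases by at most $1-2\mu_m(B)$. Repeating this makes the codebook dense and uses each cube at most once. Chebyshev's inequality gives $\Pr(\mu_m(B)<1/2)\le4/m$, so
$$\mathbb E\Phi_{Eu}(\mu_m|_\Lambda)\ge\mathbb E\inf_{\alpha\text{ dense}}\Big\{|\alpha|+\int_\Lambda\ell_\alpha\,d\mu_m\Big\}-\frac{4L^d}m.\tag{17}$$

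A codebook with more than $(\kappa+1)L^d$ points has objective above $\kappa L^d$. For the other dense codebooks, $\ell_\alpha\le R^{2r}$ on $\Lambda$. Rounding their centers to a grid of mesh $c\delta^{\max(1,1/(2r))}$ changes $\ell_\alpha$ by at most $\delta$. A set of size $N$ has at most $(eN/J)^J$ subsets of size at most $J\le N$. So these loss functions satisfy $\ln N(\delta)\le CL^d\ln(2/\delta)$.

By (16), replacing $\mu_m$ by $\mu_\infty$ changes their objectives, uniformly, by a quantity of expectation at most $CL^d/\sqrt m$. For $\mu_\infty$ every objective is at least $\kappa L^d$, by Lemma 1. Thus (17) gives $g(m)\ge\kappa-C/\sqrt m$.

*(c)* By (a) we may assume $m\ge1$. Here $Q=1/12$. Put $y_*=6^{1/3}$. Then $\kappa=y_*^2/4$, and for $y\ge0$,
$$\psi(y):=1+\frac{y^3}{12}-\kappa y=\frac{(y-y_*)^2(y+2y_*)}{12}.$$

*Upper bound on $g$.* Let $T=Ny_*$ with $N$ a positive integer. Consider the two codebooks formed by the midpoints of $N$ and of $N+1$ equal subintervals of $[0,T]$. Their expected objectives are $\kappa T$ and $\kappa T+b$, where $0\le b=(N+1)\psi(T/(N+1))\le C/N$.

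Let $f$ be the first loss function minus the second. The second has period $T/(N+1)$, so it is orthogonal to $\cos(2\pi Nx/T)$. Therefore
$$\int_0^Tf(x)\cos(2\pi Nx/T)\,dx=\frac{Ny_*^3}{2\pi^2},$$
and Cauchy–Schwarz gives $\int_0^Tf^2\ge cN$. Also $|f|\le C$.

The variable $Y=\int_0^Tf\,d(\mu_m-\mu_\infty)$ satisfies
$$\mathbb EY^2=\frac1m\int_0^Tf^2\ge\frac{cN}m,\qquad\mathbb EY^4=3(\mathbb EY^2)^2+\frac1{m^3}\int_0^Tf^4\le C\Big(\frac Nm\Big)^2 .$$
Hölder's inequality gives $\mathbb E|Y|\ge c\sqrt{N/m}$. Choosing the better of the two codebooks, we get from Lemma 1
$$Tg(m)\le\kappa T+\frac b2-\frac12\mathbb E|Y-b|\le\kappa T+\frac CN-c\sqrt{\frac Nm}.$$
Take $N=\lceil C_1m^{1/3}\rceil$ with $C_1$ a large constant. Then $g(m)\le\kappa-cm^{-2/3}$.

*Lower bound on $g$.* We start from (17). Add $0$ and $L$ to a dense codebook, which raises its objective by at most $2$. List its points as $0=b_0<b_1<\dots$, with gap lengths $y_j=b_{j+1}-b_j\le2R$. Then
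$$|\alpha|+\int_0^L\ell_\alpha\,dx\ge\kappa L+\sum_j\psi(y_j).\tag{18}$$

Now let $T=\lceil2Rm^{1/3}\rceil$, take $L$ to be a multiple of $T$, and split $[0,L)$ into half-open blocks $I$ of length $T$. Define
$$\Xi_I=\sup\big|(\mu_m-\mu_\infty)\big(J\cap(J'+y_*\mathbb Z)\big)\big|,$$
where the supremum is over intervals $J\subset I$ and $J'\subset[0,y_*)$. These sets are preimages of rectangles under $x\mapsto(x,\ x\bmod y_*)$, so their VC dimension is at most $4$. By (16), $\mathbb E\,\Xi_I^2\le CT/m$.

For an interval $J\subset I$ and a Lipschitz function $f$, writing $f$ as the integral of its derivative gives
$$\Big|\int_Jf\,d(\mu_m-\mu_\infty)\Big|\le\Xi_I\,\|f\|_*,\qquad\|f\|_*=\sup|f|+\int|f'|.\tag{19}$$
The norm may be taken over $J$, or over one period if $f$ is $y_*$-periodic.

Let $u_j(x)=\operatorname{dist}(x,\ b_j+y_*\mathbb Z)^2$ and $\delta_j=\min(y_j,|y_j-y_*|)$. We need three estimates.

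1. Over a period, $\|u_{j+1}-u_j\|_*\le C\delta_j$. Indeed, $u_{j+1}$ is a translate of $u_j$ by at most $\delta_j$ modulo $y_*$, and $u_j'$ is bounded and has bounded variation over a period.

2. On $[b_j,b_{j+1}]$, $\|\ell_\alpha-u_j\|_*\le C\delta_j$. Both functions vanish at $b_j$ and have bounded derivatives, which gives the bound $Cy_j$. Since $y_j\le2R$, this suffices when $|y_j-y_*|>y_*/2$. Otherwise the derivatives differ by at most $2|y_j-y_*|$, except on an interval of length $|y_j-y_*|/2$.

3. $\delta_j^2\le(2/y_*)\,y_j(y_j-y_*)^2\le Cy_j\psi(y_j)$. This follows by treating $y_j<y_*/2$ and $y_j\ge y_*/2$ separately.

Suppose the gaps $[b_j,b_{j+1})$ that meet $I$ are those with $p\le j\le q$. On $I$,
$$\ell_\alpha=u_p+\sum_{j=p}^{q-1}(u_{j+1}-u_j)1_{[b_{j+1},\infty)}+\sum_{j=p}^{q}(\ell_\alpha-u_j)1_{[b_j,b_{j+1})}.$$
By (19), the three estimates, and $\sum_{j=p}^qy_j\le3T$,
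$$\Big|\int_I\ell_\alpha\,d(\mu_m-\mu_\infty)\Big|\le C\,\Xi_I\Big(1+\sum_{j=p}^q\delta_j\Big)\le\frac12\sum_{j=p}^q\psi(y_j)+C\big(\Xi_I+T\,\Xi_I^2\big).$$

Each gap meets at most two blocks. Sum over the blocks and use (18). Every dense codebook has objective at least
$$\kappa L-2-C\sum_I\big(\Xi_I+T\,\Xi_I^2\big).$$
Taking expectations in (17) and letting $L\to\infty$ gives
$$g(m)\ge\kappa-C\Big(\frac1{\sqrt{Tm}}+\frac Tm\Big)-\frac4m\ge\kappa-Cm^{-2/3}.\qquad\square$$

**Proof of Theorem 3:**

Put $\Gamma(z)=\int_{\{\rho>0\}}\rho\,\big[\kappa-g(\beta P/(z\rho))\big]dx\ge0$. Then
$$\Theta_\beta=\sup_{z>0}\Big\{\frac{\kappa z-1}{z^{1+s}}-z^{-s}\Gamma(z)\Big\}.$$
The first term has maximum $Q$, attained at $z_0$. It is at most $Q/2$ outside an interval $[z_1,z_2]\subset(0,\infty)$ that depends only on $d$ and $r$. Since $Q\operatorname{gap}(\beta)=Q-\Theta_\beta$,
$$\min\Big\{\frac Q2,\ z_2^{-s}\inf_{[z_1,z_2]}\Gamma\Big\}\le Q\operatorname{gap}(\beta)\le z_0^{-s}\Gamma(z_0).\tag{20}$$

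By Lemma 5(a), for $z\in[z_1,z_2]$,
$$\Gamma(z)\ge c\int_{\{\rho>0\}}\rho\,e^{-C\beta P/(z_1\rho)}dx>0 .$$
So the gap is positive.

For $z\in[z_1,z_2]$, the integrals $I_b(\beta/z)$ and $I_b(\beta)$ are within constant factors of each other, and $I_b\le1$. Substituting the other bounds of Lemma 5 in (20) gives the remaining inequalities of (a), (b) and (c).

Finally, if $n_k/k\to\infty$, then (2) holds for the sample by Theorem 1. If $n_k\ge k$ and $n_k/k\not\to\infty$, then $n_k/k$ tends to some $\beta\in[1,\infty)$ along a subsequence. Redefine $n_k=\lceil\beta k\rceil$ off that subsequence and apply Theorem 1. Along the subsequence, the rescaled loss tends almost surely to $Q^\beta_{r,\phi}(P)<Q^\infty_{r,\phi}(P)$, so (2) fails. $\square$
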